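\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Dynamical Synapses in Symmetric Networks Obey a Dichotomy:\\
Energy, Waves and Anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Presynaptic short-term plasticity (STP) makes the effective connections of a symmetric network asymmetric, so that Hopfield's convergence argument no longer applies. We determine exactly which synapses preserve its conclusion. We consider any smooth finite-dimensional STP model with fading memory and bounded firing rates, with one efficacy shared by all outgoing connections of a neuron. The networks range over all symmetric baseline weights, all increasing gain functions and all time constants below a given bound. One inequality, tested on a single synapse, separates two cases. If it holds, every such network or neural field has an energy function and comes to rest under constant input, and its synaptic output never anticipates a stimulus on average. If it fails, some finite network moves forever from an open set of initial states, some ring of several populations carries a travelling wave, and some network anticipates. In the Tsodyks--Markram model, facilitation alone passes the test at all parameter values, with an explicit energy, and depression alone always fails. When both are present, we find the sharp boundary at low firing rates. For the Gaussian continuous attractor model with divisive inhibition and facilitation alone, we prove that no bump moves spontaneously at constant velocity, and that a symmetric bump initially centered on a Gaussian stimulus never overshoots it.
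\end{abstract}

\section{Introduction}

The theory of attractor networks rests on a convergence theorem. If the connections are symmetric and static, the network descends an energy function and settles down (Cohen \& Grossberg, 1983; Hopfield, 1984; see Montanari et al., 2026, for a recent account). The efficacy of a cortical synapse, however, follows the recent firing of the presynaptic neuron, through short-term depression (STD) and short-term facilitation (STF) (Tsodyks, Pawelzik, \& Markram, 1998). These forms of short-term plasticity (STP) replace a weight $J_{ij}$ by $J_{ij}z_j(t)$, which is neither symmetric nor static.

Convergence can then be lost. Associative memories with STD can switch repeatedly between patterns (Pantic et al., 2002; Torres et al., 2007), and ring networks develop rotating states (York \& van Rossum, 2009). Energy functions are known for other kinds of plasticity, namely Hebbian rules that keep the effective weights symmetric (Dong \& Hopfield, 1992; Del Gaudio, Ghimenti, \& Ganguli, 2025) and neuron--astrocyte models derived from an energy (Kozachkov, Slotine, \& Krotov, 2025). We know of none for general symmetric networks with the standard presynaptic dynamics.

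Our starting point is the study of continuous attractor neural networks (CANNs) by Fung, Wong, Wang, and Wu (2012). Using truncated mode expansions and simulations, they found that STD sets activity bumps in motion, whereas with STF no moving bump appears. They also observed that the bump overtakes a moving stimulus in the parameter range where it can move by itself, and they suggested a close relation between travelling waves and prediction. Fung, Wong, Mao, and Wu (2015) later derived such a relation at the level of linear response, for weak and slow stimuli near a static bump. These findings raise a question about the synapse itself. Is there one property of a synapse that decides, far from equilibrium as well as near it, whether networks built from it can move and can predict?

We show that there is, and that it is also the exact condition for the existence of a Hopfield energy. Roughly, the efficacy must gain more than it loses while the firing rate is above any given level. We call this the \emph{level test}. Theorem 1 states that passing the test is equivalent to each of the following for the whole class of symmetric networks: an energy exists, all solutions come to rest, no ring has a travelling wave, and no network anticipates. We then apply the test to the standard model. STF passes at every strength and time scale. STD fails however weak it is. A mixed synapse can fail even when its paired-pulse profile is facilitating at every interval.

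Several ideas come from control theory. That systems with counterclockwise, or negative imaginary, input--output behavior remain dissipative under symmetric coupling is due to Angeli (2006) and Lanzon and Petersen (2008); see also Ghallab and Petersen (2022). We use the available storage of Willems (1972). Converse results for passive linear systems go back to Colgate and Hogan (1988), and the level test is a nonlinear relative of the kernel condition of Zames and Falb (1968). The new steps are the reduction of a neuron with a dynamical synapse to the level test, the evaluation of the test, and converse constructions that use only neurons carrying the given synapse and pairwise symmetric weights.

Section 2 defines the models and the test, and Section 3 presents the dichotomy. Section 4 treats STF, Section 5 treats STD together with STF, and Section 6 returns to the CANN with divisive inhibition. Section 7 discusses the scope of the results. The longer proofs are in the appendices.

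\section{Models and Methods}

A \emph{synapse model} has a state $q$ in a compact convex set $Q\subset\RR^d$ and an efficacy $z(q)>0$. It is driven by a firing rate $r(t)\in[0,R]$ and transmits the output $s$:
\begin{equation}
\dot q=F(q,r),\qquad s=z(q)\,r. \label{eq:syn}
\end{equation}
The functions $F$ and $z$ are smooth, and $Q$ is forward invariant for every measurable rate. We assume \emph{fading memory}: there are $C,\kappa>0$ such that any two solutions satisfy
\begin{equation}
|q_1(t)-q_2(t)|\le Ce^{-\kappa t}|q_1(0)-q_2(0)|+C\int_0^te^{-\kappa(t-t')}|r_1(t')-r_2(t')|\,dt'. \label{eq:fm}
\end{equation}
By the contraction principle, a periodic rate has a unique periodic response. The response depends continuously, in the uniform norm, on the rate in $L^1$. We write $\bar q(\theta)$ for the steady state at the constant rate $\theta$, and $\oint$ for an integral over one period of a periodic response.

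The main example is the model of Tsodyks et al.\ (1998), in the notation of Fung et al.\ (2012):
\begin{equation}
\dot f=-\frac{f}{\tau_f}+\alpha(f_{\max}-f)r,\qquad
\dot p=\frac{1-p}{\tau_d}-\beta p(1+f)r,\qquad z=p(1+f). \label{eq:tm}
\end{equation}
Here $0\le f\le f_{\max}$ and $[1+\tau_d\beta(1+f_{\max})R]^{-1}\le p\le1$. The parameters $\alpha,\beta\ge0$ are the strengths of STF and STD. Fading memory is checked in Appendix E.

Fix a bound $\tau_*>0$ on the time constants. A \emph{gain} is a smooth function $\phi:\RR\to(0,R)$ with $\phi'>0$. A \emph{cell type} consists of a gain and a time constant $\tau\in(0,\tau_*]$. In a \emph{symmetric network}, the neurons are labeled by the points $x$ of a finite measure space $(\Omega,\mu)$ and belong to finitely many cell types. They obey
\begin{equation}
\tau\dot u(x,t)=-u(x,t)+h(x,t),\qquad
h(x,t)=\int J(x,x')s(x',t)\,d\mu(x')+I(x,t), \label{eq:net}
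\end{equation}
together with Eq.~\eqref{eq:syn} at each $x$, where $r=\phi(u)$. The kernel $J(x,x')=J(x',x)$ is bounded and may have either sign. The stimulus $I$, its time derivative and the initial data are bounded. Each solution then exists for all $t\ge0$ and satisfies $|u|\le M$ for some $M$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$.

A \emph{finite network} has a finite $\Omega$ with the counting measure. A \emph{ring} consists of finitely many populations. Each is a copy of the circle with one cell type, a uniform density and a constant uniform input, and the kernels $J_{jk}(x-x')=J_{kj}(x-x')$ are even. A ring thus has no preferred position or direction. A \emph{travelling wave} is a nonstationary solution that depends on $x$ and $t$ only through $x-\omega t$.

A solution \emph{comes to rest} if $\dot u$ and $\dot q$ tend to zero uniformly in $x$. In a finite network with constant input, it then approaches the set of equilibria, and it converges to one of them if they are isolated. A solution \emph{anticipates} its stimulus if
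\begin{equation}
\ell=\limsup_{T\to\infty}\frac1T\int_0^T\langle\dot I,s\rangle\,dt>0. \label{eq:lead}
\end{equation}
For periodic signals, $\ell$ is the slope at $\delta=0$ of the mean overlap between $s(t)$ and $I(t+\delta)$. If $I=\cos(x-\omega t)$ with $\omega>0$, and the first harmonic of $s$ is $\cos(x-\omega t-\Delta)$, then $\ell$ has the sign of $\sin\Delta$. Note that the lead is measured on the transmitted signal $s$.

Finally, for a level $\theta$ and a time constant $\tau$, let
\begin{equation}
W_\theta(q)=z(q)-\tau\,\nabla z(q)\cdot F(q,\theta).
\end{equation}
At a moment when the rate crosses $\theta$, this is $z-\tau\dot z$, the efficacy extrapolated back by one time constant. The synapse \emph{passes the level test} if
\begin{equation}
\oint \ind[r(t)>\theta]\,\frac{d}{dt}W_\theta(q(t))\,dt\ \ge\ 0 \label{eq:test}
\end{equation}
for all $\theta\in(0,R)$, all $\tau\in(0,\tau_*]$ and all periodic measurable rates with values in $[0,R]$. For a continuous rate with finitely many crossings, this says that the mean of $W_\theta$ over the downward crossings is at least its mean over the upward ones. The test involves no gain and no network.

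\section{The Dichotomy in Networks with STP}

\begin{theorem}\label{th:main}
For a synapse model with fading memory and a bound $\tau_*$, the following are equivalent.
\begin{enumerate}
\item[(a)] The synapse passes the level test.
\item[(b)] For each cell type and each $M$, there is a Lipschitz function $L(u,q)$ on $[-M,M]\times Q$ with the following property. In every symmetric network with constant input, along every solution with $|u|\le M$, the energy
\begin{equation}
E=\int L(u,q)\,d\mu-\tfrac12\langle s,Js\rangle-\langle I,s\rangle \label{eq:E}
\end{equation}
satisfies $\dot E\le-\int\tau z(q)\phi'(u)\dot u^2\,d\mu$ for almost every $t$.
\item[(c)] Every solution of every symmetric network with constant input comes to rest.
\item[(d)] In every finite symmetric network with constant input, the initial states that come to rest are dense.
\item[(e)] No ring has a travelling wave.
\item[(f)] No solution of any symmetric network anticipates its stimulus.
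\end{enumerate}
\end{theorem}

Clearly (c) implies (d) and (e). Appendix A shows that (a) implies (b) and (f), and that (b) implies (c). Lemmas \ref{le:work}--\ref{le:ring} below show that (d), (e) and (f) all fail when (a) fails.

\subsection{Passing the Test: The Energy}

We regard $h\dot s$ as the power supplied to a neuron. By symmetry, the recurrent connections supply the total power $\frac{d}{dt}\frac12\langle s,Js\rangle$, so they do no net work over a cycle. For one neuron, define
\begin{align}
A(u,q)&=u\,z(q)\phi(u)-\int_{-M}^u\phi(v)W_{\phi(v)}(q)\,dv,\\
N(u,q)&=\int_{-M}^u\phi(v)\,\nabla W_{\phi(v)}(q)\cdot F(q,\phi(u))\,dv.
\end{align}
Since $\phi(u)W_{\phi(u)}(q)=s-\tau r\dot z$, differentiation gives $\dot A=u\dot s+\tau r\dot z\dot u-N$. On the other hand, $h\dot s=u\dot s+\tau\dot u(z\phi'\dot u+r\dot z)$. We obtain the exact balance
\begin{equation}
h\dot s=\dot A+N+\tau z\phi'(u)\dot u^2. \label{eq:balance}
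\end{equation}
The last term is Hopfield's dissipation. The term $N$ is due to STP. It is a positive mixture of the integrands in Eq.~\eqref{eq:test}, because
\begin{equation}
N=\int_{-M}^M\phi(v)\,\ind[u>v]\,\frac{d}{dt}W_{\phi(v)}(q)\,dv. \label{eq:layers}
\end{equation}
If the test is passed, $N$ dominates the time derivative of a bounded function $V(q)$, and we take $L=A+V$.

\subsection{Failing the Test: Spontaneous Motion}

A failure at one level can be isolated by a gain that is nearly flat at that level (Appendix B).

\begin{lemma}\label{le:work}
If the level test fails, there are a cell type and a trigonometric polynomial $u(t)$ for which $h=u+\tau\dot u$ and the periodic output satisfy $\oint h\,ds<0$.
\end{lemma}

An uncoupled neuron with the stimulus $I=h$ then has $\oint\dot Is\,dt>0$, so (f) fails. The harder task is to make a symmetric network generate this input by itself. We do so in two ways.

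\begin{lemma}\label{le:finite}
If the level test fails, there is a finite symmetric network with constant input in which a nonempty open set of initial states never comes to rest.
\end{lemma}

The construction in Appendix C resembles the escapement of a clock. Two neurons hold a phase on a circle, and the phase feeds a staircase approximation of $h$ to the neuron of Lemma~\ref{le:work}. On the flat parts of the staircase the phase advances at a fixed speed, which sets the timing. At the steps the reciprocal connection pushes the phase forward, which pays for the dissipation.

\begin{lemma}\label{le:ring}
If the level test fails, there is a ring with a travelling wave. Its kernels are finite cosine sums.
\end{lemma}

The obstacle here is that a symmetric ring does no work on any harmonic separately, whereas Lemma~\ref{le:work} controls only the sum over harmonics. In Appendix D, auxiliary populations with curved gains transfer work between harmonics until each one is balanced.

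\section{Memories with an Explicit Energy in Networks with STF}

We take $\beta=0$ and $p\equiv1$ in Eq.~\eqref{eq:tm}, and define
\[
\bar f(\theta)=\frac{f_{\max}\tau_f\alpha\theta}{1+\tau_f\alpha\theta},\qquad
c(\theta)=1+\frac{\tau}{\tau_f}+\tau\alpha\theta,\qquad
\sigma(v)=\phi(v)\bigl[1+\bar f(\phi(v))\bigr].
\]
Thus $\sigma$ is the steady output at the potential $v$, and $\sigma'>0$. For a finite network, the classical Hopfield energy with the gains $\sigma_i$ is
\[
E_0(v)=\sum_i\Bigl[v_i\sigma_i(v_i)-\int_0^{v_i}\sigma_i(w)\,dw\Bigr]
-\tfrac12\langle\sigma(v),J\sigma(v)\rangle-\langle I,\sigma(v)\rangle.
\]
Its critical points are the equilibrium potentials. We write $[y]_+=\max(y,0)$.

\begin{theorem}\label{th:stf}
With STF alone, the level test is passed for all $\alpha$, $\tau_f$, $f_{\max}$, $R$ and $\tau_*$. In Eq.~\eqref{eq:E} one may take
\begin{equation}
L(u,f)=us-\int_0^u\sigma(w)\,dw+\int_{-M}^M\phi(w)\,c(\phi(w))
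\Bigl[\bigl(f-\bar f(\phi(w))\bigr)\sgn(w-u)\Bigr]_+dw. \label{eq:L}
\end{equation}
In a finite symmetric network with constant input, an isolated equilibrium is asymptotically stable if it is a local minimum of $E_0$, and is unstable otherwise.
\end{theorem}

\begin{proof}
We have $\dot f=-(1/\tau_f+\alpha r)(f-\bar f(r))$, and hence
\[
W_\theta=1+\bar f(\theta)+c(\theta)(f-\bar f(\theta)).
\]
If $r\ge\theta$ and $f\le\bar f(\theta)$, then $\dot f\ge0$. If $r\le\theta$ and $f>\bar f(\theta)$, then $\dot f\le0$. Therefore, almost everywhere,
\begin{equation}
\frac{d}{dt}\bigl[f-\bar f(\theta)\bigr]_+\le\ind[r>\theta]\,\dot f. \label{eq:kink}
\end{equation}
Integration over a period proves Eq.~\eqref{eq:test}. For $\theta=\phi(w)$, the same two observations give Eq.~\eqref{eq:kink} with $\ind[u>w]$ on the right. By Eq.~\eqref{eq:layers}, the function
\[
V(f)=\int_{-M}^M\phi(w)c(\phi(w))\bigl[f-\bar f(\phi(w))\bigr]_+dw
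\]
satisfies $\dot V\le N$. Up to a constant, $A+V$ is the function in Eq.~\eqref{eq:L}. Eq.~\eqref{eq:balance} now gives
\begin{equation}
\dot L\le h\dot s-\tau z\phi'(u)\dot u^2, \label{eq:local}
\end{equation}
and integration over the network gives the bound on $\dot E$. This derivation of Eq.~\eqref{eq:local} only needs $\phi$ to be nonnegative, nondecreasing and $C^1$.

For the last statement, take $M$ larger than every possible $|h|$. Near an equilibrium, define $v_i$ by $\sigma_i(v_i)=s_i$. In the last integral of Eq.~\eqref{eq:L}, keep only the values of $w$ between $u_i$ and $v_i$, and use $c\ge1$ and $[y]_+\ge y$. The integral is then at least $\int_{v_i}^{u_i}[\sigma_i(w)-(1+f_i)\phi_i(w)]\,dw$. It follows that
\[
E(u,f)\ge E_0(v)+\sum_i(1+f_i)\int_{v_i}^{u_i}[\phi_i(u_i)-\phi_i(w)]\,dw.
\]
The sum is positive unless $u=v$. In that case $f=\bar f(\phi(v))$ and $E=E_0(v)$.

A local minimum of $E_0$ that is an isolated critical point is strict, so it gives a strict local minimum of $E$. It is therefore stable, and it attracts a neighborhood by Theorem~\ref{th:main}(c). If the equilibrium is not a local minimum of $E_0$, there are states of lower energy arbitrarily close to it. They cannot converge to it, so they leave any compact neighborhood that contains no other equilibrium.
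\end{proof}

The equilibria solve $u-J\sigma(u)=I$. By Sard's theorem they are isolated for almost every $I$, and every trajectory then has a limit. Which isolated memories are stable depends on $\alpha$ and $\tau_f$ only through their product, and does not depend on the neuronal time constants.

\section{The Phase Diagram of Synapses with STD and STF}

We now let $\beta>0$, and set
\[
k_f(\tau)=\frac{\tau_f+\tau}{\tau_f^2},\qquad k_d(\tau)=\frac{\tau_d+\tau}{\tau_d^2}.
\]

\begin{theorem}\label{th:mixed}
Consider the synapse \eqref{eq:tm} with $\beta>0$.
\begin{enumerate}
\item[(i)] If $\tau_d<\tau_f$ and $\beta k_d(\tau_*)<\alpha f_{\max}k_f(\tau_*)$, it passes the level test for all sufficiently small $R>0$.
\item[(ii)] If $\tau_d>\tau_f$ or $\beta k_d(\tau_*)>\alpha f_{\max}k_f(\tau_*)$, it fails for every $R>0$. In particular, STD alone always fails.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. In (i), the bound on $R$ depends only on the synaptic parameters and $\tau_*$. It places no restriction on the weights or on the slopes of the gains.

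The boundary has a simple meaning. To first order, a weak pulse of firing changes the efficacy of a resting synapse, a time $t$ later, in proportion to the paired-pulse profile
\[
K(t)=\alpha f_{\max}e^{-t/\tau_f}-\beta e^{-t/\tau_d}.
\]
Apart from the cases of equality, the synapse passes at low rates exactly when $K-\tau_*K'$ is decreasing. It is thus the monotone fading of facilitation that matters.

In the usual parametrization by a release probability $U$, we have $\alpha=\beta=U$ and $\alpha f_{\max}=1-U$. As $\tau_*\to0$, condition (i) becomes
\begin{equation}
\tau_d<\tau_f<\frac{1-U}{U}\,\tau_d.
\end{equation}
For example, $U=0.03$, $\tau_d=130$ ms and $\tau_f=530$ ms pass at low rates when $\tau_*=5$ ms. The values $U=0.2$, $\tau_d=200$ ms and $\tau_f=1500$ ms, used for working memory by Mongillo, Barak, and Tsodyks (2008), fail for every $\tau_*$, although $K(t)>0$ for all $t$.

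\section{Tracking without Overshoot in CANNs with STF}

With STF alone, the CANN of Fung et al.\ (2012) on the real line is
\begin{equation}
\tau_s\dot u=-u+\rho\,J*[(1+f)r]+I,\qquad
r=\frac{C_ru^2}{B},\qquad B=1+k\rho\int u^2dx. \label{eq:cann}
\end{equation}
Here $J$ is a positive Gaussian, the constants are positive, and $f\in[0,f_{\max}]$ obeys Eq.~\eqref{eq:tm}. Because of the divisive factor $B$, this is not a network of the form \eqref{eq:net}. Nevertheless, the absence of moving bumps reported in that study follows from Eq.~\eqref{eq:local}. The shape of the kernel also gives a bound on the position of the bump itself.

\begin{theorem}\label{th:cann}
The following hold for Eq.~\eqref{eq:cann} at all parameter values.
\begin{enumerate}
\item[(i)] If $I=0$, any solution that depends only on $x-vt$, with $v\ne0$ and $u\in L^2\cap L^\infty$, has $u\equiv0$.
\item[(ii)] Let $I=I_0(t)\exp[-(x-x_0(t))^2/4a^2]$, where $I_0\ge0$ and $x_0$ are piecewise continuous. Suppose that the initial profiles $u\in L^2\cap L^\infty$ and $f$ are nonnegative, nonincreasing functions of $|x-x_0(0)|$. Then $u(\cdot,t)$ is nonincreasing to the right of $\sup_{[0,t]}x_0$ and nondecreasing to the left of $\inf_{[0,t]}x_0$.
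\end{enumerate}
\end{theorem}

The proof is in Appendix F. By (ii), the profiles $u$ and $r$ attain their maxima within the range spanned by the past stimulus positions. The overshoot after a jump and the overtaking of a steadily moving stimulus, which Fung et al.\ (2012) observed with STD, are therefore impossible with STF alone.

\section{Conclusions and Discussions}

We have shown that the loss of the Hopfield energy, spontaneous motion and anticipation have a common cause in symmetric networks with presynaptic plasticity. Each occurs in some network exactly when the synapse fails the level test. This gives an exact nonlinear form, for each synapse model, to the relation between waves and prediction suggested by Fung et al.\ (2012). It also extends the Cohen--Grossberg--Hopfield theorem to facilitating synapses. Since Eq.~\eqref{eq:local} concerns one neuron at a time, the convergence results remain valid when different cell types carry different synapse models, provided that each passes the test.

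The scope of the results is limited in three ways. First, Theorem~\ref{th:main} concerns the class of all symmetric networks, and does not say that a particular network anticipates exactly when it has a wave. The networks in Lemmas \ref{le:finite} and \ref{le:ring} use specially chosen gains, weights of both signs and some short time constants. The motion in Lemma~\ref{le:finite} occurs on an open set, but we do not claim that the wave in Lemma~\ref{le:ring} is stable.

Second, all outgoing connections of a neuron share one efficacy. Facilitating excitation combined with static inhibition from the same neurons is not covered. For the model with divisive inhibition we have proved Theorem~\ref{th:cann}, but not global convergence.

Third, Theorem~\ref{th:mixed} leaves open the cases of equality and the largest $R$ at which a mixed synapse passes. By Theorem~\ref{th:main}, both are now questions about the two equations \eqref{eq:tm}, with no reference to a network.

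\section*{Appendix A: The Energy and Its Consequences}

\paragraph{(a) implies (b) and (f).}
Fix a cell type and $M$. Define the available storage
\[
V(q_0)=\sup\Bigl\{-\int_0^TN(u(t),q(t))\,dt\Bigr\},
\]
where the supremum is over $T\ge0$ and measurable $u:[0,T]\to[-M,M]$, and $q$ solves $\dot q=F(q,\phi(u))$ with $q(0)=q_0$.

The function $N$ is Lipschitz in $q$, uniformly in $u$. By Eq.~\eqref{eq:fm}, replacing $q_0$ by $q_0'$ changes the integral by at most $C'|q_0-q_0'|$, with $C'$ independent of $T$ and $u$. Extend $u$ with period $T$, and let $q_0'$ be the initial value of the periodic response. For this initial value, $\int_0^TN\,dt\ge0$ by Eq.~\eqref{eq:layers}, Fubini's theorem and the test, since $u>v$ is equivalent to $r>\phi(v)$. Hence $0\le V\le C'\operatorname{diam}Q$, and $V$ is Lipschitz.

Concatenating inputs gives $V(q(t_1))\ge-\int_{t_1}^{t_2}N\,dt+V(q(t_2))$ along every solution. By Eq.~\eqref{eq:balance}, $L=A+V$ therefore satisfies Eq.~\eqref{eq:local}. Integrating over $\Omega$ and using the symmetry of $J$, we get
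\[
\frac{d}{dt}\Bigl[\int L\,d\mu-\tfrac12\langle s,Js\rangle-\langle I,s\rangle\Bigr]
\le-\langle\dot I,s\rangle-\int\tau z\phi'\dot u^2\,d\mu.
\]
For constant $I$ this is (b). In general the bracket is bounded, so $\int_0^T\langle\dot I,s\rangle\,dt$ is bounded above uniformly in $T$. This proves (f).

\paragraph{(b) implies (c).}
The energy is bounded and $\tau z\phi'$ has a positive lower bound along the solution, so $\int_0^\infty\|\dot u\|_2^2\,dt<\infty$. Moreover, $\tau\ddot u=-\dot u+J\dot s$ is bounded. Hence $\|\dot u\|_2\to0$.

In Eq.~\eqref{eq:fm}, compare $q$ with the steady state for the frozen rate $r(t)$, and bound $|r(t')-r(t)|$ by $\int_{t'}^t|\dot r|$. Since $|\dot q|$ is at most a constant times $|q-\bar q(r)|$, we find
\begin{equation}
|\dot q(x,t)|\le C''e^{-\kappa t}+C''\int_0^te^{-\kappa(t-t')}|\dot u(x,t')|\,dt'. \label{eq:qdot}
\end{equation}
Thus $\dot q$ and $\dot s$ tend to zero in $L^2$. As $J$ is bounded, $J\dot s\to0$ uniformly. The equation for $\ddot u$ then gives $\dot u\to0$ uniformly, and Eq.~\eqref{eq:qdot} gives the same for $\dot q$. \qed

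\section*{Appendix B: A Cycle with Negative Work}

We prove Lemma~\ref{le:work}. Suppose that Eq.~\eqref{eq:test} fails for some $\theta$, $\tau$ and $r$. Put $e=r-\theta$ and $\chi=2\cdot\ind[r>\theta]-1$. Since $\oint dW_\theta=0$,
\begin{equation}
\oint\chi\,\nabla W_\theta(q)\cdot F(q,\theta+e)\,dt<0. \label{eq:neg}
\end{equation}
The left side is continuous under bounded $L^1$ convergence of $(\chi,e)$. We may therefore replace the pair by step functions with $\chi=\pm1$, $\chi e\ge0$ and $0<\theta+e<R$. We then smooth each jump over a short time, by first bringing $e$ to zero, then moving $\chi$, and then bringing $e$ to its new value. The resulting pair is smooth and still satisfies Eq.~\eqref{eq:neg}. It has $|\chi|\le1$, and $\chi=\sgn e$ wherever $e\ne0$. In particular, $e\dot\chi=\dot e\dot\chi=0$.

For any periodic pair $(u,r)$ in $H^1$ with $0\le r\le R$, define
\[
\mathcal W(u,r)=\oint(u+\tau\dot u)\,d(z(q)r)
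=\oint(u+\tau\dot u)\bigl(z\dot r+r\nabla z\cdot F(q,r)\bigr)dt,
\]
where $q$ is the periodic response to $r$. This is continuous on $H^1\times H^1$. Wherever $\dot\chi\ne0$, the rate $r=\theta+e$ equals $\theta$ and has zero derivative. Integration by parts therefore gives
\[
\mathcal W(\chi,\theta+e)=-\theta\oint\dot\chi\,\bigl(z-\tau\nabla z\cdot F(q,\theta)\bigr)dt
=\theta\oint\chi\,dW_\theta<0.
\]
For small $\delta>0$, the pair $u=\chi+\delta e$, $r=\theta+e+\delta\chi$ also has $\mathcal W<0$ and $0<r<R$. It satisfies $r=\phi_\delta(u)$, where $\phi_\delta$ is continuous and piecewise linear, with $\phi_\delta(0)=\theta$, slope $\delta$ on $[-1,1]$ and slope $1/\delta$ elsewhere.

Mollify $\phi_\delta$, and modify it away from the range of $u$ to obtain a gain $\phi$. As the mollification shrinks, $\phi(u)\to r$ in $H^1$ by dominated convergence, because $\dot u=0$ almost everywhere on $\{|u|=1\}$. Fix such a gain with $\mathcal W(u,\phi(u))<0$, and approximate $u$ in $C^1$ by a trigonometric polynomial. \qed

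\section*{Appendix C: Persistent Motion in a Finite Network}

We prove Lemma~\ref{le:finite}. Call the neuron of Lemma~\ref{le:work} the \emph{driver}, and write $X=(u,q)$ for its state. For inputs and potentials in a fixed bounded interval, $X$ satisfies an estimate of the form \eqref{eq:fm} with $h$ in place of $r$. This follows by combining Eq.~\eqref{eq:fm} with the linear equation for $u$. We again call the constants $C$ and $\kappa$.

\subsection*{The Escapement}

The work over a period is continuous under uniform convergence of $h$. We may thus choose a periodic step function $h_0$ whose periodic response $X_0$, with output $s_0$, has negative work. Passing to a multiple of the period, we assume that the period $P$ satisfies $Ce^{-\kappa P/2}\le\frac12$. Let $h_0$ jump by $\Delta_k$ at the times $t_k\in(0,P)$, $1\le k\le n$, and put $s_k=s_0(t_k)$. Negative work means $\sum_k\Delta_ks_k>0$. Choose $\gamma\in(0,\tau_*]$ and $c_0>0$ with
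\[
\gamma P+nc_0=\sum_k\Delta_ks_k.
\]
For small $\varepsilon$, let $b_k\ge0$ be a smooth function on $\RR/P\mathbb Z$ with integral one, supported in $[t_k-\varepsilon,t_k+\varepsilon]$. Define $H$ and $G$ by $H(0)=h_0(0)$, $G(0)=0$ and
\[
H'=\sum_k\Delta_kb_k,\qquad G'=-\gamma+\sum_k(\Delta_ks_k-c_0)b_k.
\]
Both derivatives have mean zero, so $H$ and $G$ are periodic.

Let $\varrho=P/2\pi$. For $y\in\RR^2\setminus\{0\}$, put $\xi=\varrho\arg y$ and
\[
\Psi(s,y)=sH(\xi)-G(\xi)-\tfrac12(|y|-\varrho)^2+\tfrac12|y|^2.
\]
We couple the driver to $y$ by
\begin{equation}
\tau\dot u=-u+\partial_s\Psi+d_0(t),\qquad
\gamma\dot y=-y+\nabla_y\Psi+d_1(t), \label{eq:ideal}
\end{equation}
where the disturbances satisfy $|d_0|,|d_1|\le\eta$. We claim that, if $\delta$, then $\varepsilon$, and then $\eta$ are chosen small enough, every solution starting with
\begin{equation}
|X-X_0(0)|\le\delta,\qquad|\xi|\le\varepsilon,\qquad\bigl||y|-\varrho\bigr|\le\eta \label{eq:start}
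\end{equation}
has $\bigl||y|-\varrho\bigr|\le\eta$ and $\dot\xi\ge1-\varepsilon$ for as long as the bound on the disturbances holds.

The radial equation is $\gamma\,d|y|/dt=-(|y|-\varrho)+d_1\cdot y/|y|$, so the radial bound persists. For sufficiently small $\eta<\min(\varepsilon,\varrho/2)$, the angular equation reads
\[
\dot\xi=1+\frac1\gamma\sum_kb_k(\xi)\bigl[c_0+\Delta_k(s-s_k)\bigr]+d_2(t),\qquad|d_2|\le\varepsilon.
\]
Consider the first lap, which ends when $\xi=P$. Suppose that up to a time $t$ the $k$th bracket has been nonnegative whenever $|\xi-t_k|\le\varepsilon$, for each $k$. Then $\dot\xi\ge1-\varepsilon$ throughout, and $|\dot\xi-1|\le\varepsilon$ outside intervals of total $\xi$-length $2n\varepsilon$. Integrating $dt=d\xi/\dot\xi$ gives $\xi(t)=t+O(\varepsilon)$. Here and in the rest of the claim, the implied constants do not depend on $\delta$ or $\varepsilon$.

The function $H$ is bounded by $\max|h_0|$ and equals $h_0$ outside those intervals. So the input $H(\xi)+d_0$ differs from $h_0$ by $O(\varepsilon)$ in $L^1(0,t)$, and
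\[
|X(t)-X_0(t)|\le Ce^{-\kappa t}\delta+O(\varepsilon).
\]
If $|\xi(t)-t_k|\le\varepsilon$, it follows that $s(t)-s_k=O(\delta+\varepsilon)$. The $k$th bracket is then at least $c_0/2$ for small $\delta$ and $\varepsilon$. By continuity, the supposition holds for the whole lap.

The lap ends at a time $P+O(\varepsilon)$, when $|X-X_0(0)|\le\delta/2+O(\varepsilon)\le\delta$. Thus Eq.~\eqref{eq:start} holds again modulo $P$, and the claim follows by induction.

\subsection*{Realization by Pairwise Symmetric Weights}

We use fast hidden neurons to generate the interaction $\Psi$, as is done for dense associative memories (Krotov \& Hopfield, 2021). Write $Y=(s,y)$, and let $\mathcal K$ be the compact set where $0\le s\le R\max z$ and $\bigl||y|-\varrho\bigr|\le\varrho/2$. Choose a polynomial $\Pi$ with $|\nabla\Pi-\nabla\Psi|\le\eta/2$ on $\mathcal K$.

Powers of linear forms span the polynomials, so $\Pi(Y)=\sum_m\Pi_m(a_m\cdot Y)$ with finitely many vectors $a_m\in\RR^3$. Adding suitable affine functions to the $\Pi_m'$, we can write, near $\mathcal K$,
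\[
\nabla\Pi(Y)=SY+b+\sum_ma_mg_m(a_m\cdot Y),
\]
where $S$ is a symmetric matrix and $g_m,g_m'>0$. Extend each $g_m$ from the relevant compact interval to a bounded smooth function on $\RR$ with the same signs. Let $g$ be another such function, with $g(y)=y+3\varrho$ for $|y|\le2\varrho$.

First let the auxiliary neurons have static synapses. Two of them have the potentials $y_1,y_2$, the time constant $\gamma$ and the outputs $g(y_1),g(y_2)$. Together with the driver, they have the output vector $Y$ up to a constant, which we absorb into the external inputs. Give these three neurons the input vector $SY+b+\sum_ma_mg_m(v_m)$. Here $g_m(v_m)$ is the output of a hidden neuron obeying
\[
\tau'\dot v_m=-v_m+a_m\cdot Y.
\]
The weights are $S$ among the first three neurons, and $a_m$ in both directions between them and the hidden neuron $m$. They form a symmetric matrix $J$.

Next we give every auxiliary neuron the synapse \eqref{eq:syn}. Put $\lambda_i=1$ for the driver and $\lambda_i=\lambda$ for the others. Replace each potential $u_i$ by $u_i/\lambda_i$, each input $I_i$ by $I_i/\lambda_i$, and $J_{ij}$ by $J_{ij}/(\lambda_i\lambda_j)$, which is still symmetric. An auxiliary neuron with output function $g_i$ receives the gain $\phi_i(w)=\lambda g_i(\lambda w)/z(\bar q(0))$, which takes values in $(0,R)$ for small $\lambda$. In the original variables, the only change is that its output is multiplied by $z(q_i)/z(\bar q(0))$. By Eq.~\eqref{eq:fm}, this factor is $1+O(\lambda)$ for all time if $|q_i(0)-\bar q(0)|<\lambda$.

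Take initial states satisfying this last condition, the strict form of Eq.~\eqref{eq:start}, and $|v_m-a_m\cdot Y|<\lambda$. They form a nonempty open set. All output functions are bounded, so $\dot Y$ is bounded independently of $\lambda$ and $\tau'$. As long as $Y\in\mathcal K$, the hidden equations give $v_m-a_m\cdot Y=O(\lambda+\tau')$. Hence Eq.~\eqref{eq:ideal} holds with disturbances of size at most $\eta/2+O(\lambda+\tau')$, which is less than $\eta$ for small $\lambda$ and $\tau'\le\tau_*$. By the claim, $Y$ never leaves $\mathcal K$, and $\dot\xi\ge1-\varepsilon$ for all time. These solutions do not come to rest. \qed

\section*{Appendix D: A Travelling Wave on a Ring}

We prove Lemma~\ref{le:ring}. Let the polynomial of Lemma~\ref{le:work} have fundamental frequency $\omega$ and degree $D$. A \emph{cycle} consists of a cell type and a real trigonometric polynomial $u$ of this frequency and of degree at most $D$. It determines $h=u+\tau\dot u$ and the periodic output $s$, with Fourier coefficients $\hat h_n$ and $\hat s_n$. Its \emph{work vector} $w\in\RR^D$ has the components
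\begin{equation}
w_n=\oint\bigl(\hat h_ne^{in\omega t}+\hat h_{-n}e^{-in\omega t}\bigr)ds
=-4\pi n\operatorname{Im}\bigl(\overline{\hat h_n}\,\hat s_n\bigr). \label{eq:wn}
\end{equation}
Their sum is $\oint h\,ds$. Let $\mathcal C$ be the convex cone of finite positive combinations of work vectors.

\subsection*{Balancing the Harmonics}

We claim that $\mathcal C$ contains every $w^*$ with $\sum_nw_n^*>0$. Otherwise there is a nonzero $m\in\RR^D$ with $m\cdot w\ge0$ on $\mathcal C$ and $m\cdot w^*\le0$. Put $m_0=0$ and $m_{-n}=m_n$, and let $\mathcal M$ multiply the $n$th Fourier coefficient by $m_n$. Then $m\cdot w=\oint(\mathcal Mh)\,ds$.

Let $g$ be smooth with $g'>0$ on the range of $u$. Take a gain equal to $\lambda(g+\text{const})$ on that range. As $\lambda\to0$, the function $s/\lambda$ tends uniformly to $z(\bar q(0))(g(u)+\text{const})$. Therefore
\begin{equation}
\oint\mathcal M(u+\tau\dot u)\,dg(u)\ge0 \label{eq:mult}
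\end{equation}
for $0<\tau\le\tau_*$, and also for $\tau=0$ by continuity.

Take $\tau=0$ and $g(u)=u\pm\varepsilon u^2$ with small $\varepsilon$. Since $\oint(\mathcal Mu)\,du=0$, we obtain $\oint(\mathcal M\dot u)u^2\,dt=0$ for every $u$ of degree at most $D$. The coefficient of $\hat u_1\hat u_n\hat u_{-n-1}$ in this cubic form must vanish, which gives
\[
m_1+nm_n=(n+1)m_{n+1},\qquad1\le n<D.
\]
Hence $m_1=\dots=m_D\ne0$. Taking $g(u)=u$, $u=\cos\omega t$ and $\tau>0$ in Eq.~\eqref{eq:mult} shows that $m_1>0$. Then $m\cdot w^*>0$, a contradiction.

\subsection*{The Kernel}

Let cycle 0 be that of Lemma~\ref{le:work}, with density $\rho_0=1$. Let cycle 1 have $\hat s_n\ne0$ for $1\le n\le D$. For example, take $u=\sum_{n=1}^D\cos n\omega t$ and a small gain that is affine on its range. Let cycle 2 be cycle 1 shifted by a time $t_0$ with $0<D\omega t_0<\pi$. Give these two cycles positive densities so small that the total work of the three is still negative. By the claim, we can add finitely many cycles with densities $\rho_j>0$ so that $\sum_j\rho_jw^{(j)}=0$.

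Fix $1\le n\le D$, and form the vectors $a=(\rho_j\hat s_{j,n})_j$ and $b=(\hat h_{j,n})_j$. Let $X=[\operatorname{Re}a,\operatorname{Im}a]$ and $Y=[\operatorname{Re}b,\operatorname{Im}b]$ be the corresponding matrices with two columns. Cycles 1 and 2 ensure that $X$ has rank two. By Eq.~\eqref{eq:wn}, $\operatorname{Im}(b^*a)=0$, which says that $X^TY$ is symmetric. With $X^+=(X^TX)^{-1}X^T$, the real matrix
\[
S_n=YX^++(YX^+)^T-(X^+)^TX^TYX^+
\]
is symmetric and satisfies $S_nX=Y$, that is, $S_na=b$.

Place one population of density $\rho_j$ on $\RR/2\pi\mathbb Z$ for each cycle, and set
\[
J_{jk}(x)=\frac1\pi\sum_{n=1}^D(S_n)_{jk}\cos nx,\qquad I_j=\hat h_{j,0}.
\]
Comparing Fourier coefficients gives
\[
\sum_k\rho_k\int_0^{2\pi}J_{jk}(x-x')\,s_k(t-x'/\omega)\,dx'+I_j=h_j(t-x/\omega).
\]
Hence the functions $u_j(t-x/\omega)$ and $q_j(t-x/\omega)$ solve Eqs.~\eqref{eq:syn} and \eqref{eq:net} exactly. The solution is not stationary, since cycle 0 has nonzero work. \qed

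\section*{Appendix E: The Level Test with STD and STF}

For two solutions of Eq.~\eqref{eq:tm}, put $a=f_2-f_1$, $b=p_1-p_2$, $e=r_2-r_1$ and $\nu=1/\tau_d+\beta(1+f_2)r_2$. Then
\begin{equation}
\begin{aligned}
\dot a&=-(1/\tau_f+\alpha r_2)a+\alpha(f_{\max}-f_1)e,\\
\dot b&=-\nu b+\beta p_1r_2a+\beta p_1(1+f_1)e.
\end{aligned}\label{eq:diff}
\end{equation}
This system is triangular, with bounded coefficients and decay rates at least $1/\tau_f$ and $1/\tau_d$. This proves Eq.~\eqref{eq:fm}.

To prove Theorem~\ref{th:mixed}, write $\Gamma_\theta(q,r)=\nabla W_\theta(q)\cdot F(q,r)$ for the time derivative of $W_\theta$. It is a polynomial in $f$, $p$, $r$, $\theta$ and $\tau$. Expansion about the resting state gives
\begin{equation}
\Gamma_0(q,0)=-k_f(\tau)f+k_d(\tau)(1-p)+O\bigl(f^2+(1-p)^2\bigr). \label{eq:Gamma}
\end{equation}

\subsection*{Passing at Low Rates}

Under the assumptions of (i), choose $c_1$ with
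\[
\frac{\beta}{\alpha f_{\max}}<c_1<\frac{k_f(\tau_*)}{k_d(\tau_*)}.
\]
Since $\tau_d<\tau_f$, the ratio $k_f/k_d$ decreases with $\tau$. Hence $k_f-c_1k_d$ has a positive lower bound on $[0,\tau_*]$.

Let $r_1\le r_2$ be rates with a common period. Their periodic responses have $f_i=O(R)$ and $1-p_i=O(R)$, uniformly in the rates. A periodic solution of a decaying scalar linear equation with nonnegative forcing is nonnegative. So Eq.~\eqref{eq:diff} gives $a,b\ge0$. Furthermore,
\begin{align*}
\frac{d}{dt}(c_1a-b)={}&-\nu(c_1a-b)+\bigl[c_1(\nu-1/\tau_f-\alpha r_2)-\beta p_1r_2\bigr]a\\
&+\bigl[c_1\alpha(f_{\max}-f_1)-\beta p_1(1+f_1)\bigr]e.
\end{align*}
Both square brackets are positive for small $R$, so $b\le c_1a$. By Eq.~\eqref{eq:Gamma} and the mean value theorem, if $R$ is small enough, then
\begin{equation}
\Gamma_\theta(q_2,r)-\Gamma_\theta(q_1,r)=-(k_f+O(R))a+(k_d+O(R))b\le0 \label{eq:anti}
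\end{equation}
for all $\theta,r\in[0,R]$ and $\tau\le\tau_*$.

Now let $r$ be any periodic rate with response $q$, and let $q^+$ be the response to $r^+=\max(r,\theta)$. We apply Eq.~\eqref{eq:anti} to the pair $r\le r^+$, use $\oint\Gamma_\theta(q^+,r^+)\,dt=0$, and apply Eq.~\eqref{eq:anti} to the pair $\theta\le r^+$. Over one period, this gives
\[
\int_{r>\theta}\Gamma_\theta(q,r)\,dt\ge\int_{r>\theta}\Gamma_\theta(q^+,r^+)\,dt
=-\int_{r\le\theta}\Gamma_\theta(q^+,\theta)\,dt
\ge-\int_{r\le\theta}\Gamma_\theta(\bar q(\theta),\theta)\,dt=0.
\]
This is Eq.~\eqref{eq:test}.

\subsection*{Failure at All Rates}

Suppose that the test is passed for some $R>0$, and take $\tau=\tau_*$. Fix $\eta>0$ and $0\le t<t'$. Consider a rate of long period $P$ that equals $R$ on $[0,\eta)$, equals $\theta$ on $[\eta+t,\eta+t']$, and equals $\theta+\varepsilon$ otherwise. Since $\oint dW_\theta=0$, the test gives
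\[
W_\theta(q(\eta+t'))\le W_\theta(q(\eta+t)).
\]
Let $\varepsilon\to0$, $P\to\infty$ and $\theta\to0$, using Eq.~\eqref{eq:fm}. Then divide by $t'-t$ and let $t'\to t$. We obtain $\Gamma_0(q,0)\le0$ at the state reached from rest by a pulse of rate $R$ and duration $\eta$, followed by silence for a time $t$. This state has
\[
f=\eta R\alpha f_{\max}e^{-t/\tau_f}+O(\eta^2),\qquad
1-p=\eta R\beta e^{-t/\tau_d}+O(\eta^2).
\]
Substituting into Eq.~\eqref{eq:Gamma}, dividing by $\eta$ and letting $\eta\to0$, we get
\[
\beta k_d(\tau_*)e^{-t/\tau_d}\le\alpha f_{\max}k_f(\tau_*)e^{-t/\tau_f}\qquad\text{for all }t\ge0.
\]
Taking $t=0$ and $t\to\infty$ excludes both alternatives in (ii). \qed

\section*{Appendix F: The CANN with Divisive Inhibition}

\paragraph{Proof of Theorem~\ref{th:cann}(i).}
Along a travelling solution, $B$ is constant. Put $s=(1+f)r$ and $h=\rho J*s\ge0$, and follow one neuron for $t\in\RR$. Since $u$ is a bounded solution of $\tau_s\dot u=-u+h$, we have $u\ge0$. The neuron therefore has the nondecreasing $C^1$ gain $\phi(u)=C_r[u]_+^2/B$, and Eq.~\eqref{eq:local} applies.

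As functions of time, $s\in L^1\cap L^\infty$ and $h\in L^2\cap L^\infty$. Thus $u\in H^1(\RR)$, and $u\to0$ as $t\to\pm\infty$. The bounded solution $f$ also tends to zero at both ends, so $L$ has the same limit there. Moreover, $\int h\dot s\,dt=-\int\dot hs\,dt$. The last integral is a multiple of $\iint J'(x-x')s(x)s(x')\,dx\,dx'$, which vanishes because $J'$ is odd. Integrating Eq.~\eqref{eq:local} gives $\int u\dot u^2\,dt=0$. So $u$ is constant, and hence zero.

\paragraph{Proof of Theorem~\ref{th:cann}(ii).}
We use the method of moving planes (see Gidas, Ni, \& Nirenberg, 1979). Fix $T$ and $\lambda\ge\sup_{[0,T]}x_0$. On $[0,T]$, $u$ is nonnegative, and it is bounded because $\rho\int r\,dx\le C_r/k$. For $x<\lambda$, let $x^*=2\lambda-x$. For any profile $g$, write $g^*(x)=g(x^*)$ and $\tilde g=g-g^*$. Since $B$ is common to all neurons,
\begin{align*}
\tau_s\partial_t\tilde u&=-\tilde u+\tilde I+\rho\int_{-\infty}^\lambda\bigl[J(x-y)-J(x-y^*)\bigr]\tilde s(y)\,dy,\\
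\partial_t\tilde f&=-(1/\tau_f+\alpha r^*)\tilde f+\alpha(f_{\max}-f)\tilde r,
\end{align*}
where $\tilde r=C_r(u+u^*)\tilde u/B$ and $\tilde s=(1+f)\tilde r+r^*\tilde f$.

The kernel in square brackets, the forcing $\tilde I$ and the initial values of $\tilde u$ and $\tilde f$ are nonnegative. Let $m(t)$ be the supremum over $x<\lambda$ of the negative parts of $\tilde u$ and $\tilde f$. Variation of constants gives $m(t)\le C\int_0^tm(t')\,dt'$, so $m=0$ by Gronwall's inequality.

For $\sup_{[0,T]}x_0\le x_1<x_2$, the choice $\lambda=(x_1+x_2)/2$ gives $u(x_1,T)\ge u(x_2,T)$. The statement on the left follows by reflection. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Angeli, D. (2006). Systems with counterclockwise input--output dynamics. \emph{IEEE Trans. Automat. Control, 51}, 1130--1143.
\item Cohen, M. A., \& Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Trans. Syst. Man Cybern., 13}, 815--826.
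\item Colgate, J. E., \& Hogan, N. (1988). Robust control of dynamically interacting systems. \emph{Int. J. Control, 48}, 65--88.
\item Del Gaudio, M., Ghimenti, F., \& Ganguli, S. (2025). Short-term plasticity recalls forgotten memories through a trampoline mechanism. arXiv:2511.22848.
\item Dong, D. W., \& Hopfield, J. J. (1992). Dynamic properties of neural networks with adapting synapses. \emph{Network, 3}, 267--283.
\item Fung, C. C. A., Wong, K. Y. M., Mao, H., \& Wu, S. (2015). Fluctuation-response relation unifies dynamical behaviors in neural fields. \emph{Phys. Rev. E, 92}, 022801. arXiv:1409.2114.
\item Fung, C. C. A., Wong, K. Y. M., Wang, H., \& Wu, S. (2012). Dynamical synapses enhance neural information processing: Gracefulness, accuracy, and mobility. \emph{Neural Comput., 24}, 1147--1185. arXiv:1104.0305.
\item Ghallab, A. G., \& Petersen, I. R. (2022). Negative imaginary systems theory for nonlinear systems: A dissipativity approach. arXiv:2201.00144.
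\item Gidas, B., Ni, W.-M., \& Nirenberg, L. (1979). Symmetry and related properties via the maximum principle. \emph{Comm. Math. Phys., 68}, 209--243.
\item Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. \emph{Proc. Natl. Acad. Sci. USA, 81}, 3088--3092.
\item Kozachkov, L., Slotine, J.-J., \& Krotov, D. (2025). Neuron--astrocyte associative memory. \emph{Proc. Natl. Acad. Sci. USA, 122}.
\item Krotov, D., \& Hopfield, J. J. (2021). Large associative memory problem in neurobiology and machine learning. In \emph{International Conference on Learning Representations}.
\item Lanzon, A., \& Petersen, I. R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. \emph{IEEE Trans. Automat. Control, 53}, 1042--1046.
\item Mongillo, G., Barak, O., \& Tsodyks, M. (2008). Synaptic theory of working memory. \emph{Science, 319}, 1543--1546.
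\item Montanari, A. N., Bullo, F., Krotov, D., \& Motter, A. E. (2026). Energy-based dynamical models for neurocomputation, learning, and optimization. arXiv:2604.05042.
\item Pantic, L., Torres, J. J., Kappen, H. J., \& Gielen, S. C. A. M. (2002). Associative memory with dynamic synapses. \emph{Neural Comput., 14}, 2903--2923.
\item Torres, J. J., Cortes, J. M., Marro, J., \& Kappen, H. J. (2007). Competition between synaptic depression and facilitation in attractor neural networks. \emph{Neural Comput., 19}, 2739--2755.
\item Tsodyks, M., Pawelzik, K., \& Markram, H. (1998). Neural networks with dynamic synapses. \emph{Neural Comput., 10}, 821--835.
\item Willems, J. C. (1972). Dissipative dynamical systems, Part I: General theory. \emph{Arch. Rational Mech. Anal., 45}, 321--351.
\item York, L. C., \& van Rossum, M. C. W. (2009). Recurrent networks with short term synaptic depression. \emph{J. Comput. Neurosci., 27}, 607--620.
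\item Zames, G., \& Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control, 6}, 89--108.
\end{list}

\end{document}
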